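# THE PRICE OF SIMULTANEOUS APPROXIMATION BY NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Suppose that a function on the unit ball of $\mathbb R^d$ and its derivatives up to order $r$ can each be approximated uniformly by a small network with one hidden layer. We determine, up to logarithms, how much accuracy is lost when a single small network must approximate all of them. With an operator of de La Vallée Poussin type we merge the networks at polynomial cost, so that the losses in the function and in its $r$th derivative have product $O(d^{r/2})$. We then show that lowering this product to $d^{r/2-\delta}$ can require $\exp(d^{\delta/(2r+3)})$ neurons, for every continuous activation function and with no bound on the weights. For the same targets, two hidden layers of polynomial size give simultaneous approximation.

AMS Mathematics Subject Classification : 41A28, 41A30, 41A63, 68T07

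Key words and phrases : Simultaneous Approximation, Ridge Function, de La Vallée Poussin Sum, Curse of Dimensionality

## 1. Introduction

This paper asks whether it is harder for a neural network to approximate a function and its derivatives together than to approximate them one at a time. A network on $\mathbb R^d$ with one hidden layer of $n$ neurons is a function

$$\sum_{i=1}^n c_i\,\psi(a_i\cdot x+b_i),\qquad a_i\in\mathbb R^d,\quad b_i,c_i\in\mathbb R. \tag{1.1}$$

We write $\Psi_{\psi,n}$ for the set of these functions.

The density problem was solved by Leshno, Lin, Pinkus and Schocken [13], and density together with derivatives was proved in [10, 15]. For the complexity problem, Mhaskar [17] obtained the order $n^{-r/d}$ for targets of smoothness $r$.

Hahm and Hong [9] gave the order of simultaneous approximation in the uniform norm on $[-1,1]$, and [1] contains recent multivariate estimates in Sobolev norms. The proof in [9] rests on the de La Vallée Poussin sum $\tau_n$, which satisfies

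$$\|g-\tau_ng\|_\infty\le 4E_n^*(g),\qquad \|g'-(\tau_ng)'\|_\infty\le 4E_n^*(g'). \tag{1.2}$$

Here $E_n^*$ is the error of best trigonometric approximation. Thus, for trigonometric polynomials and for each individual target, simultaneous approximation costs only a constant factor. What has been transferred to networks is the resulting rate for a whole smoothness class. Such rates call for exponentially many neurons in high dimension, and they say nothing special about the targets that small networks do approximate. For those targets one needs (1.2) itself, with networks in place of polynomials.

We show that (1.2) fails for networks and we find its correct form. Theorem 3.2 merges separate approximants into one network of polynomially larger size. It loses a constant factor in the function and a factor $O(d^{j/2})$ in the $j$th derivative.

Our main result, Theorem 3.6, shows that these powers of $d$ cannot be lowered. For $d^{-r/2}\le\epsilon\le1$ it gives a smooth $f$ on the unit ball whose derivatives up to order $r$ are bounded by $1$. A network with $d^{4r+4}$ neurons approximates $f$ within $\epsilon$. Yet every network $N$ with $M$ neurons satisfies

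$$\|f-N\|+\epsilon+\frac{\|D^jN\|}{\epsilon\,d^{j/2}}\ \ge\ \frac{c}{\big(\log d\,\log(dM)\big)^{r+1}},\qquad 1\le j\le r. \tag{1.3}$$

For example, let $0<\delta<1/2$. Some $1$-Lipschitz function is approximated within $d^{-\delta}$ by $d^8$ neurons, while every network of polynomial size with this accuracy has Lipschitz constant at least $d^{1/2-\delta-o(1)}$.

Two groups of earlier lower bounds are related to (1.3). In the depth separation theorems [2, 5, 7, 20], the values of the target are already hard for one hidden layer. Here the values are easy, and only the joint requirement is hard. In [3, 14], counting arguments show that robustness can require larger networks than fitting data does. There the small network is accurate only on the data, whereas ours is uniformly close to a smooth target on the whole ball.

Several ideas in the proof come from elsewhere. Harmonic analysis on a product of two spheres was applied to networks by Daniely [5]. Razborov [19] used the principle that averaging a matrix of small trace norm gives nearly a polynomial of low degree. The matrices in Theorem 3.4 span a Euclidean section of the kind found in [8]. The construction was suggested by the obstructions to Lipschitz extension and approximation of vector-valued maps in [11, 12].

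## 2. Preliminaries

We fix an integer $r\ge1$. The letters $C$ and $c$ denote positive constants that depend only on $r$. The Euclidean norm of a vector, matrix or tensor is $|\cdot|$, and $B=B^d$ is the closed unit ball of $\mathbb R^d$. We put

$$\|g\|=\|D^0g\|=\max_{x\in B}|g(x)|,\qquad \|D^jg\|=\max_{x\in B,\ |e|=1}|\partial_e^jg(x)|.$$

By polarization, mixed derivatives of order $j\le r$ in unit directions are at most $C\|D^jg\|$. If $g$ is only Lipschitz, $\|D^1g\|$ means its Lipschitz constant on $B$.

A *ridge function* is a function $g(a\cdot x)$ with $g\in C(\mathbb R)$. It is a *ridge polynomial* if $g$ is a polynomial. Let $\mathcal R_n$ be the set of sums of $n$ ridge functions, so that $\Psi_{\psi,n}\subset\mathcal R_n$ for every continuous $\psi$. Every polynomial of degree at most $\nu$ on $\mathbb R^d$ is a sum of $d^\nu$ ridge polynomials of degree at most $\nu$; see [18].

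We call $\psi$ *admissible* if $\psi\in C^\infty(\mathbb R)$ and there is a point $b$ with $\psi^{(j)}(b)\ne0$ for all $j\ge0$. This is the hypothesis of [9], and every nonpolynomial $C^\infty$ function satisfies it [18]. The following results are known [6, 9, 17].

**Theorem 2.1.** *(1) Let $\psi$ be admissible, and let $\mathcal A$ be a finite set of multi-indices which contains, with each $\alpha$, all $\gamma\le\alpha$. Every polynomial $\sum_{\alpha\in\mathcal A}a_\alpha x^\alpha$ is the limit as $h\to0$ of networks $\sum_{\gamma\in\mathcal A}c_\gamma(h)\psi(h\gamma\cdot x+b)$. The convergence is uniform on compact sets, together with all derivatives.*

*(2) For $g\in C^{r+1}[-1,1]$ and $m\ge1$, there is a polynomial $p$ of degree at most $m$ with $\|g-p\|_{C^r[-1,1]}\le Cm^{-1}\|g\|_{C^{r+1}[-1,1]}$.*

Part (1) follows from the identity, for $x^\alpha=x_{i_1}\cdots x_{i_\nu}$,

$$h^{-\nu}\sum_{\gamma\le\alpha}(-1)^{\nu-\gamma_1-\dots-\gamma_d}\binom\alpha\gamma\psi(h\gamma\cdot x+b)=x^\alpha\int_{[0,1]^\nu}\psi^{(\nu)}\Big(b+h\sum_{s}t_sx_{i_s}\Big)dt.$$

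In particular, $m+1$ neurons approximate a ridge polynomial of degree $m$ arbitrarily well.

Let $\sigma$ be the uniform probability measure on a unit sphere. Let $\mathcal H_\nu$ be the space of spherical harmonics of degree $\nu$ on $S^{\ell-1}$, $\ell\ge3$, and let $Z_\nu(p,q)$ be its reproducing kernel. We use two facts [4].

(H1) *Funk–Hecke formula.* For $Y\in\mathcal H_\nu$ we have $\int g(a\cdot p)Y(p)\,d\sigma(p)=\lambda Y(\hat a)$, where $\lambda$ does not depend on $Y$. Here $\hat a=a/|a|$, or any unit vector if $a=0$.

(H2) *Poisson kernel.* For $-1<t<1$, the series $\sum_\nu t^\nu Z_\nu(p,q)$ converges uniformly to a positive function with integral $1$ in $q$. Also $Z_1(p,q)=\ell\,p\cdot q$.

Let $A_\delta g(x)$ be the mean of $g$ over the ball of radius $\delta$ about $x\in\mathbb R^d$. The operator $A_\delta$ commutes with differentiation and does not increase the supremum. If $g$ is continuous with values in a Euclidean space, then

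$$\nabla A_\delta g(x)=\frac d\delta\int p\otimes g(x+\delta p)\,d\sigma(p),\qquad |\nabla A_\delta g(x)|\le\frac{\sqrt d}{\delta}\max_{|p|=1}|g(x+\delta p)|. \tag{2.1}$$

The formula is the divergence theorem. The bound is Bessel's inequality for the orthonormal functions $\sqrt d\,p_i$.

Finally, let $\kappa$ be a vector of independent uniform signs and let $|a|\le1$. The bound $\mathbb Ee^{t\kappa\cdot a}\le e^{t^2/2}$ gives

$$\mathbb P(|\kappa\cdot a|>t)\le2e^{-t^2/2},\qquad \mathbb E\,e^{(\kappa\cdot a)^2/4}\le\sqrt2. \tag{2.2}$$

The ball $B^k$ contains a $\delta$-net with at most $(1+2/\delta)^k$ points. See [21] for these facts.

## 3. Main results

We begin with a substitute for the de La Vallée Poussin sum that preserves ridge functions.

**Theorem 3.1.** *For $0<\rho\le1/r$ there is a linear operator $S_\rho:C(B)\to C^r(B)$ that maps $\mathcal R_n$ into $\mathcal R_n$, and ridge polynomials to ridge polynomials of no larger degree. For $g\in C^j(B)$, $0\le j\le r$, both $\tau=S_\rho$ and $\tau=S_\rho^2$ satisfy*

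$$\|D^s\tau g\|\le C(\sqrt d/\rho)^{s-j}\|D^jg\|\qquad(j\le s\le r), \tag{3.1}$$

$$\|D^s(g-\tau g)\|\le C\rho^{j-s}\|D^jg\|\qquad(0\le s\le j). \tag{3.2}$$

*Proof.* Let $w$ be the mean of $r$ independent uniform points of $B$, and define

$$S_\rho g(x)=\sum_{i=1}^r(-1)^{i-1}\binom ri\,\mathbb E\,g\big(x+i\rho(w-x)\big).$$

All the arguments lie in $B$, and the claims about ridge functions are immediate. The $i$th expectation equals $(A_{i\rho/r}^{\,r}g)((1-i\rho)x)$. We let $j$ derivatives fall on $g$ and apply (2.1) to the other $s-j$. This gives (3.1) for $S_\rho$, and hence (3.2) for $s=j$.

For $s<j$ we write

$$\partial_e^s(g-S_\rho g)(x)=\mathbb E\sum_{i=0}^r(-1)^i\binom ri(1-i\rho)^s\,(\partial_e^sg)\big(x+i\rho(w-x)\big).$$

Replace $\partial_e^sg$ by its Taylor polynomial of degree $j-s-1$ at $x$. The error is at most $C\rho^{j-s}\|D^jg\|$. What remains is the $r$th difference of a polynomial in $i$ of degree less than $r$, so it vanishes. This proves (3.2) for $S_\rho$.

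The estimates for $S_\rho^2$ follow from the case $s=j$ of (3.1) and the identity $I-S_\rho^2=(I-S_\rho)+S_\rho(I-S_\rho)$. $\square$

Next we merge separate approximants. The parameter $\mu$ moves the loss between the function and its derivatives.

**Theorem 3.2.** *Let $\psi$ be admissible and $f\in C^r(B)$. Suppose that $N_0,\dots,N_r\in\Psi_{\psi,n}$ satisfy*

$$\|D^j(f-N_j)\|\le\epsilon_j\qquad(0\le j\le r),$$

*where $\epsilon_j>0$, and put $Q=\max_j\epsilon_j/\min_j\epsilon_j$. For each $1\le\mu\le\sqrt d$ there is $N\in\Psi_{\psi,M}$ with $M\le n(2dQ)^C$ such that*

$$\|D^s(f-N)\|\le C\max\big\{\mu^{r-s},(\sqrt d/\mu)^s\big\}\,\epsilon_s\qquad(0\le s\le r). \tag{3.3}$$

*Proof.* We may assume $\min_j\epsilon_j=1$. Consider the lower envelope of the functions $\epsilon_j(\rho/\mu)^j$ on $(0,1/r]$. There are points and indices

$$1/r=\rho_0>\rho_1>\dots>\rho_{J+1}=0,\qquad j_0<j_1<\dots<j_J=r,$$

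such that the index $j_t$ gives the minimum on $[\rho_{t+1},\rho_t]$. For $1\le t\le J$ we have $(\rho_t/\mu)^{j_t-j_{t-1}}=\epsilon_{j_{t-1}}/\epsilon_{j_t}$, and so $\rho_t\ge1/Q$.

Put $g_t=f-N_{j_t}$. Let $\tau_t=S_{\rho_t}^2$ for $1\le t\le J$, and let $\tau_{J+1}=I$. Let $\tau_0g_0$ denote the Taylor polynomial of $g_0$ of degree $j_0-1$ at the origin, which is zero if $j_0=0$. Define

$$N^*=N_r+\tau_0g_0+\sum_{t=1}^J\tau_t(N_{j_{t-1}}-N_{j_t}). \tag{3.4}$$

Then

$$f-N^*=\sum_{t=0}^J(\tau_{t+1}g_t-\tau_tg_t).$$

Fix $t$ and write $j=j_t$. If $s\le j$, we use (3.2), together with Taylor's theorem when $t=0$. The minimality of $j$ at $\rho_t$ gives

$$\|D^s(\tau_{t+1}g_t-\tau_tg_t)\|\le C\rho_t^{\,j-s}\epsilon_j\le C\mu^{j-s}\epsilon_s.$$

If $s>j$, then $t<J$, and $D^s\tau_0g_0=0$ when $t=0$. By (3.1) and the minimality of $j$ at $\rho_{t+1}$,

$$\|D^s(\tau_{t+1}g_t-\tau_tg_t)\|\le C(\sqrt d/\rho_{t+1})^{s-j}\epsilon_j\le C(\sqrt d/\mu)^{s-j}\epsilon_s.$$

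Hence $N^*$ satisfies (3.3).

It remains to replace $N^*$ by a network. Fix $1\le t\le J$ and let

$$U=S_{\rho_t}(N_{j_{t-1}}-N_{j_t})=S_{\rho_t}(g_t-g_{t-1}).$$

Then $U\in\mathcal R_{2n}$, and $\|D^rU\|\le(2dQ)^C$ by (3.1). Let $\pi$ be the Taylor polynomial of $U$ of degree $r-1$ at the origin, and put $u=U-\pi$. Then $u\in\mathcal R_{2n+d^r}$ and $\|D^1u\|\le(2dQ)^C$.

Regard $u$ as a function on $S^d\subset\mathbb R^{d+1}$ that does not depend on the last coordinate, and set

$$v(p)=\gamma_m\int u(q)(1+p\cdot q)^m\,d\sigma(q),$$

where $\gamma_m$ gives the kernel integral $1$. A ridge term of $u$ with direction $a$ is sent to a polynomial of degree at most $m$ that is invariant under the orthogonal maps fixing $(a,0)$. On the sphere this is a ridge polynomial with the same direction. Thus $v$ defines on $B$ a sum of $2n+d^r$ ridge polynomials of degree at most $m$.

Under the kernel, $(1+p\cdot q)/2$ has the beta distribution with parameters $m+d/2$ and $d/2$. So the mean of $|p-q|^2$ is $2d/(m+d)$, and

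$$\|u-v\|\le\sqrt{2d/m}\;\|D^1u\|.$$

Choose $r\le m\le(2dQ)^C$ so that $\|u-v\|\le(\sqrt d\,Q)^{-r}$. By (3.1), replacing the term $S_{\rho_t}U$ of (3.4) by $S_{\rho_t}(\pi+v)$ changes each derivative of order $s\le r$ by at most $C\le C\epsilon_s$.

After this is done for every $t$, we have $N_r$ plus at most $C(n+d^r)$ ridge polynomials of degree at most $(2dQ)^C$. Theorem 2.1(1) now gives $N$. $\square$

We turn to the lower bound. For a general function with $|G|\le1$, the left side of the next inequality can be of order $\sqrt\ell\,\|W\|_{\rm op}$. For a sum of few ridge functions it is much smaller, however large the individual terms are.

**Theorem 3.3.** *Let $\ell\ge3$, let $G(p,q)$ be a sum of $M$ ridge functions on $\mathbb R^\ell\times\mathbb R^\ell$, and let $W$ be a real $\ell\times\ell$ matrix. Then*

$$\Big|\ell\iint G(p,q)\,p^TWq\;d\sigma(p)\,d\sigma(q)\Big|\le4\log_2(2M)\,\|W\|_{\rm op}\max_{|p|=|q|=1}|G(p,q)|.$$

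*Proof.* We may assume that the maximum is at most $1$. A matrix of operator norm at most $1$ is a convex combination of orthogonal matrices. An orthogonal change of the variable $q$ preserves the form of $G$. So we may take $W=I$.

Put $h_\nu=\iint GZ_\nu\,d\sigma\,d\sigma$. By (H2), the quantity to be bounded is $|h_1|$, and

$$\Big|\sum_{\nu\ge0}h_\nu t^\nu\Big|\le1\qquad(-1<t<1). \tag{3.5}$$

Let $\{Y_i\}$ be an orthonormal basis of $\mathcal H_\nu$. Then $h_\nu$ is the trace of the matrix

$$\Gamma_{ij}=\iint G(p,q)Y_i(p)Y_j(q)\,d\sigma(p)\,d\sigma(q),$$

and $|\Gamma|\le1$ by Bessel's inequality. Apply (H1) first in $p$ and then in $q$. It shows that a term $g(a\cdot p+a'\cdot q)$ of $G$ contributes a multiple of the matrix $\big(Y_i(\hat a)Y_j(\hat a')\big)$. Hence $\Gamma$ has rank at most $M$, and $|h_\nu|\le\sqrt M$ for every $\nu$.

Let $\nu_0=\lfloor\log_2(2M)\rfloor$. For $|t|\le1/2$, the terms of (3.5) with $\nu>\nu_0$ contribute at most $\sqrt M\,2^{-\nu_0}\le1$. Thus the polynomial $\sum_{\nu\le\nu_0}h_\nu t^\nu$ is bounded by $2$ on $[-1/2,1/2]$. Bernstein's inequality at the midpoint gives $|h_1|\le4\nu_0$. $\square$

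We use this inequality to extract a tensor from a sum of ridge functions with only a logarithmic loss.

**Theorem 3.4.** *Let $k\ge1$ and $\ell=4k$, and write $z=(p_1,q_1,\dots,p_{r+1},q_{r+1})$ with $p_s,q_s\in\mathbb R^\ell$. There is a bilinear map $\beta:\mathbb R^\ell\times\mathbb R^\ell\to\mathbb R^k$ with $|\beta(p,q)|\le|p||q|$. There is also a linear map $\mathcal T$, given by integration against a finite $(\mathbb R^k)^{\otimes(r+1)}$-valued measure on $\{|z|\le1/2\}$, with the following properties.*

*(1) For $a_1,\dots,a_{r+1}\in\mathbb R^k$,*

$$\mathcal T\Big(\prod_{s}a_s\cdot\beta(p_s,q_s)\Big)=a_1\otimes\dots\otimes a_{r+1}.$$

*(2) If $G(z)$ is a sum of $M$ ridge functions and $e_1,\dots,e_{r+1}$ are unit vectors, then*

$$|\langle\mathcal TG,e_1\otimes\dots\otimes e_{r+1}\rangle|\le C\log^{r+1}(2M)\max_{|z|\le1/2}|G(z)|, \tag{3.6}$$

$$|\mathcal TG|\le Ck^{r/2}\log^{r+1}(2M)\max_{|z|\le1/2}|G(z)|. \tag{3.7}$$

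*Proof.* Let $W_1,\dots,W_k$ be $\ell\times\ell$ matrices with independent uniform entries $\pm\ell^{-1/2}$. For fixed $\xi\in B^k$ and $p,q\in B^\ell$, (2.2) gives

$$\mathbb P\Big(\Big|\sum_i\xi_i\,p^TW_iq\Big|>4\Big)\le2e^{-8\ell}.$$

Take $1/4$-nets of the three balls. They contain at most $9^{k+2\ell}<e^{5\ell}$ triples, and the norm of a trilinear form is at most four times its largest modulus on these triples. So, with probability at least $1-2e^{-3\ell}$, we have $\|\sum_i\xi_iW_i\|_{\rm op}\le16|\xi|$ for all $\xi$.

The matrix $H_{ij}=\ell^{-1}\operatorname{tr}(W_i^TW_j)$ has unit diagonal, and $\mathbb E|H-I|^2\le k^2/\ell^2=1/16$. Hence $|H-I|\le1/2$ with probability at least $3/4$. Fix matrices with both properties, and replace $W_i$ by $\sum_j(H^{-1/2})_{ij}W_j$. Then

$$\operatorname{tr}(W_i^TW_j)=\ell\,\delta_{ij},\qquad\Big\|\sum_i\xi_iW_i\Big\|_{\rm op}\le23|\xi|.$$

Define $\beta_i(p,q)=p^TW_iq/23$. Then $|\beta(p,q)|\le|p||q|$ and $\iint\beta_i\beta_j\,d\sigma\,d\sigma=\delta_{ij}/(23^2\ell)$. With $\rho=1/(4r)$, put

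$$\mathcal TG=\Big(\frac{23^2\ell}{\rho^2}\Big)^{r+1}\int G(\rho z)\,\beta(p_1,q_1)\otimes\dots\otimes\beta(p_{r+1},q_{r+1})\,d\sigma^{2r+2}(z).$$

The integral is over the product of the unit spheres, where $|\rho z|\le1/2$. Property (1) follows from the orthogonality of the $\beta_i$.

For (3.6) we integrate out the pairs $(p_s,q_s)$ one at a time. Integration against $\ell\,e_s\cdot\beta(p_s,q_s)$ turns a sum of $M$ ridge functions into a sum of $M$ ridge functions of the remaining variables. By Theorem 3.3, it multiplies the maximum over the spheres by at most $4\log_2(2M)$. This proves (3.6).

If we fix the first $r$ indices of $\mathcal TG$, we obtain a vector whose length is bounded by the right side of (3.6). There are $k^r$ such vectors, which gives (3.7). $\square$

We now build a sum of oscillating terms that cancel each other, except at rare points where a few terms have a spike. The spikes are low, and cutting them off leaves a function with small derivatives. Let $\varphi(t)=\cos(t-r\pi/2)$, so that $\varphi^{(r)}(0)=1$.

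**Theorem 3.5.** *Let $k\ge2$ and $k^r\le m\le k^{3r}$. There are vectors $\omega_1,\dots,\omega_m\in\{\pm1\}^k$, signs $\kappa_1,\dots,\kappa_m$, and $\zeta\in C_c^\infty(\mathbb R)$ with $\|\zeta\|_{C^{r+1}(\mathbb R)}\le C\sqrt{\log k}$, such that the functions*

$$P(x,u)=\frac1{\sqrt{mk}}\sum_{i=1}^m\kappa_i\,\varphi(\omega_i\cdot x)\prod_{s=1}^{r+1}(\omega_i\cdot u_s),$$

$$F(x,u)=\frac1{\sqrt{mk}}\sum_{i=1}^m\kappa_i\,\varphi(\omega_i\cdot x)\prod_{s=1}^{r+1}\zeta(\omega_i\cdot u_s)$$

*have the following properties on $\Omega=(B^k)^{r+2}$.*

*(1) $|P-F|\le C\sqrt{k^r/m}$.*

*(2) $|\partial_e^jF|\le C\log^{r+1}k$ for $0\le j\le r$ and all $e\in\mathbb R^{(r+2)k}$ with $|e|\le1$.*

*(3) The tensor $V=\sum_i\kappa_i\,\omega_i^{\otimes(2r+1)}$ satisfies $|V|^2\ge\frac12mk^{2r+1}$.*

*Proof.* Choose the $\omega_i$ independently and uniformly, and let $\theta_0=\sqrt{8\log m}$. For fixed $v\in B^k$, let $X_i=(\omega_i\cdot v)^2$ if $|\omega_i\cdot v|>\theta_0$, and $X_i=0$ otherwise. By (2.2),

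$$\mathbb Ee^{X_i/8}\le1+\sqrt2\,e^{-\theta_0^2/8}=1+\sqrt2/m.$$

Hence $\mathbb P(\sum_iX_i>32k)\le e^{\sqrt2-4k}<5^{-k}$. We can therefore fix the $\omega_i$ so that the set

$$\Big\{v:\ \sum_i\big(|\omega_i\cdot v|-\theta_0\big)_+^2\le32k\Big\}$$

contains a $1/2$-net of $B^k$. This set is closed and convex. Every $v\in B^k$ equals $\sum_{j\ge0}2^{-j}v_j$ with $v_j$ in the net, so the set contains $v/2$. That is, $\sum_i(|\omega_i\cdot v|-2\theta_0)_+^2\le128k$.

Put $\theta=4\theta_0$, so that $1\le\theta\le C\sqrt{\log k}$. If $t>\theta$, then $t\le2(t-2\theta_0)$. Since also $|\omega_i\cdot v|\le\sqrt k$, we obtain

$$\sum_{i:\ |\omega_i\cdot v|>\theta}|\omega_i\cdot v|^\nu\le512\,k^{\nu/2}\qquad(v\in B^k,\ \nu\ge2). \tag{3.8}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\zeta(t)=t\chi(t/\theta)$, so that $\|\zeta\|_{C^{r+1}(\mathbb R)}\le C\theta$. The $i$th products in $P$ and $F$ agree unless $\max_s|\omega_i\cdot u_s|>\theta$. In that case they differ by at most $\max_s|\omega_i\cdot u_s|^{r+1}$. Thus (3.8) with $\nu=r+1$ gives (1), for every choice of signs.

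Now choose the signs independently and uniformly. Fix $y\in\Omega$, an order $j\le r$, and $e=(e_0,\dots,e_{r+1})$ with $|e|\le1$. Then $\partial_e^jF(y)=(mk)^{-1/2}\sum_i\kappa_ic_i$, where the $c_i$ do not depend on the signs and

$$|c_i|\le C\theta^{r+1}\Big(1+\sum_{s=0}^{r+1}|\omega_i\cdot e_s|^r\Big).$$

By (3.8) with $\nu=2r$,

$$\sum_ic_i^2\le C\theta^{2r+2}(m\theta^{2r}+k^r)\le Cm\,\theta^{4r+2}.$$

Apply (2.2) with $t=C_1\sqrt{k\log k}$. Outside an event of probability at most $2k^{-C_1^2k/2}$, we get

$$|\partial_e^jF(y)|\le CC_1\theta^{2r+1}\sqrt{\log k}\le CC_1\log^{r+1}k.$$

For all signs, the map $(y,e)\mapsto\partial_e^jF(y)$ has Lipschitz constant at most $k^C$. It therefore suffices to control it on a net of mesh $k^{-C}$, which has at most $k^{Ck}$ points. If $C_1$ is large in terms of $r$, then (2) fails with probability less than $1/(2m)$.

Finally, $\mathbb E|V|^2=mk^{2r+1}$ and $|V|^2\le m^2k^{2r+1}$. So (3) holds with probability at least $1/(2m)$, and some choice of signs satisfies both (2) and (3). $\square$

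We can now prove the main theorem. Its target is $F$ composed with the bilinear map $\beta$.

**Theorem 3.6.** *Let $d$ be sufficiently large in terms of $r$, and let $d^{-r/2}\le\epsilon\le1$. There is $f\in C^\infty(\mathbb R^d)$ with the following properties.*

*(1) $\|D^jf\|\le1$ for $0\le j\le r$.*

*(2) For every admissible $\psi$ there is $N_0\in\Psi_{\psi,n}$, with $n=d^{4r+4}$, such that $\|f-N_0\|\le\epsilon$.*

*(3) Let $1\le j\le r$, and let $N\in\mathcal R_M$ be of class $C^j$ on $B$, or merely Lipschitz if $j=1$. Then*

$$\|f-N\|+\epsilon+\frac{\|D^jN\|}{\epsilon\,d^{j/2}}\ \ge\ \frac{c}{\big(\log d\,\log(dM)\big)^{r+1}}. \tag{3.9}$$

*(4) For every admissible $\psi$ and $0<\eta<1$, there is a network $\widetilde N$ with two hidden layers and at most $(d/\eta)^C$ neurons such that $\|D^j(f-\widetilde N)\|\le\eta$ for $0\le j\le r$.*

*Proof.* Let $k=\lfloor d/(8r+9)\rfloor$ and $m=\lceil\epsilon^{-2}\rceil k^r$. For large $d$ we have $k^r\le m\le2d^rk^r\le k^{3r}$. Write the first $(8r+9)k$ coordinates of $\mathbb R^d$ as $(x,z)$, with $x\in\mathbb R^k$ and $z$ as in Theorem 3.4. The target will not depend on the other coordinates, and in the proof of (3) we set them equal to zero.

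Put $u(z)=(\beta(p_s,q_s))_{s=1}^{r+1}$ and $\lambda=C_2\log^{r+1}k$, and define

$$f(x,z)=\lambda^{-1}F(x,u(z)),\qquad f_0(x,z)=\lambda^{-1}P(x,u(z)).$$

The map $(x,z)\mapsto(x,u(z))$ is quadratic and sends $B$ into $\Omega$. Its derivatives in unit directions are bounded by $C$ on $B$. If $C_2$ is large in terms of $r$, Theorem 3.5 and the chain rule give (1) and

$$\|f-f_0\|\le\epsilon/2. \tag{3.10}$$

To prove (2), replace $\varphi$ in $f_0$ by its Taylor polynomial of degree $k$. Since $|\omega_i\cdot x|\le\sqrt k$, this changes $f_0$ by at most

$$mk^{(r+1)/2}\,\frac{k^{(k+1)/2}}{(k+1)!},$$

which is less than $\epsilon/4$ for large $d$. Each of the $m$ resulting terms is a polynomial of degree at most $k$ in $\omega_i\cdot x$ and of degree $2r+2$ in $z$. By Theorem 2.1(1) in the variables $(\omega_i\cdot x,z)$, it is approximated arbitrarily well by $(k+1)d^{2r+2}$ neurons. The total number is at most $2d^{4r+3}\le d^{4r+4}$, and (2) follows from (3.10).

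To prove (3), let $A=A_{1/(2r)}$ act on the variable $x\in\mathbb R^k$. For $G\in C(B)$ define the tensor

$$\mathcal YG=\nabla^rA^r\big[x\mapsto\mathcal T\,G(x,\cdot)\big](0)\in(\mathbb R^k)^{\otimes(2r+1)}.$$

It depends linearly on $G$ and uses only points with $|x|\le1/2$ and $|z|\le1/2$. We estimate the three terms of the identity

$$\langle\mathcal Yf_0,V\rangle=\langle\mathcal Y(f_0-N),V\rangle+\langle\mathcal YN,V\rangle. \tag{3.11}$$

Write $\Lambda=\log^{r+1}(dM)$.

First, $A^r$ averages over translations by a rotation-invariant random vector $w$ with $|w|\le1/2$. It multiplies $\varphi(\omega_i\cdot x)$ by $\gamma=\mathbb E\cos(\omega_i\cdot w)$. Since $|\omega_i|^2=k$, this number does not depend on $i$, and $\gamma\ge1-\frac12\mathbb E|w|^2\ge7/8$. By Theorem 3.4(1) and $\varphi^{(r)}(0)=1$,

$$\mathcal Yf_0=\frac{\gamma}{\lambda\sqrt{mk}}\,V. \tag{3.12}$$

Second, for fixed $x$ the function $f_0(x,\cdot)$ is a polynomial of degree at most $2r+2$. So $(f_0-N)(x,\cdot)$ is a sum of $M+d^{2r+2}$ ridge functions. We apply (3.7), and then apply (2.1) $r$ times in dimension $k$. This gives

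$$|\mathcal Y(f_0-N)|\le Ck^r\Lambda\,\|f_0-N\|. \tag{3.13}$$

Third, let $e\in\mathbb R^k$ be a unit vector, and put $G_e(z)=(\partial_e^rA^rN)(0,z)$. By (2.1), $G_e(z)$ is the integral of $N(x,z)$ against a finite signed measure in $x$. Hence $G_e$ is a sum of $M$ ridge functions, and Fubini's theorem gives

$$\langle\mathcal YN,e^{\otimes(2r+1)}\rangle=\langle\mathcal TG_e,e^{\otimes(r+1)}\rangle.$$

Let $j$ derivatives fall on $N$ and apply (2.1) to the other $r-j$. Then $|G_e(z)|\le Ck^{(r-j)/2}\|D^jN\|$ for $|z|\le1/2$. In the Lipschitz case we use $|\partial_eAN|\le\|D^1N\|$ for the first derivative. Now take $e=\omega_i/\sqrt k$ in (3.6) and sum over $i$. We obtain

$$|\langle\mathcal YN,V\rangle|\le Cm\,k^{r+1/2}\,k^{(r-j)/2}\Lambda\,\|D^jN\|. \tag{3.14}$$

Insert (3.12)–(3.14) into (3.11) and multiply by $\lambda\sqrt{mk}/|V|^2$. Since $|V|^2\ge\frac12mk^{2r+1}$,

$$\frac78\le C\lambda\Lambda\Big(\|f_0-N\|+\sqrt{m/k^r}\;k^{-j/2}\,\|D^jN\|\Big).$$

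Here $m/k^r\le2\epsilon^{-2}$, $k\ge cd$ and $\lambda\le C\log^{r+1}d$. Together with (3.10), this proves (3.9).

To prove (4), observe that $f$ is a combination, with coefficients at most $1$ in modulus, of $m$ copies of

$$\Phi(t_0,\dots,t_{r+1})=\varphi(t_0)\zeta(t_1)\cdots\zeta(t_{r+1}).$$

The arguments are polynomials of degree at most $2$. On $B$ they are bounded by $\sqrt k$, and their derivatives are bounded by $C\sqrt k$. By Theorem 2.1(2), we can replace $\varphi$ and $\zeta$ on $[-\sqrt k,\sqrt k]$ by polynomials of degree at most $(d/\eta)^C$. This changes all derivatives of $f$ up to order $r$ by at most $\eta/3$.

Theorem 2.1(1) in $r+2$ variables then replaces the resulting products by a layer of $(d/\eta)^C$ neurons, with a further error $\eta/3$. The inputs of this layer are polynomials of degree at most $2$. By Theorem 2.1(1), they are limits in $C^r(B)$ of networks that share one layer of $\binom{d+2}2$ neurons. The outer layer is now a fixed smooth function, so a sufficiently small $h$ makes the last error at most $\eta/3$. $\square$

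Theorems 3.2 and 3.6 together locate the threshold between polynomial and superpolynomial cost.

**Corollary 3.7.** *Let $\psi$ be admissible and $K,L\ge1$. Under the hypotheses of Theorem 3.2, consider the requirement*

$$\|f-N\|\le K\epsilon_0,\qquad\|D^r(f-N)\|\le L\epsilon_r. \tag{3.15}$$

*(1) If $K,L\ge C$ and $KL\ge Cd^{r/2}$, then some $N\in\Psi_{\psi,M}$ with $M\le n(2dQ)^C$ satisfies (3.15).*

*(2) Let $d$ be large and $KL\le d^{r/2}$. There is an instance of the hypotheses with $n=d^{4r+4}$ and $Q\le d^{r/2}$ for which every $N\in\mathcal R_M\cap C^r(B)$ satisfying (3.15) has*

$$\log(dM)\ge\frac c{\log d}\Big(\frac{d^{r/2}}{KL}\Big)^{1/(2r+2)}.$$

*In particular, if $KL\le d^{r/2-\delta}$ and $d$ is large in terms of $r$ and $\delta>0$, then $M\ge\exp(d^{\delta/(2r+3)})$.*

*Proof.* For (1), let $C_0$ be the constant in (3.3) and take $\mu^r=\min\{K/C_0,\,d^{r/2}\}$.

For (2), apply Theorem 3.6 with $\epsilon=\big(L/(Kd^{r/2})\big)^{1/2}$, which lies in $[d^{-r/2},1]$. Take $\epsilon_0=\epsilon$, and take $N_j=0$ and $\epsilon_j=1$ for $j\ge1$. If $N$ satisfies (3.15), then $\|D^rN\|\le2L$. The left side of (3.9) with $j=r$ is therefore at most $4(KL/d^{r/2})^{1/2}$, and the claim follows. $\square$

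**Remarks.** (1) On a larger ball the separate errors can tend to zero while the joint error tends to infinity. Take $\epsilon=d^{-r/4}$ in Theorem 3.6, and consider $d^{r/8}f(d^{-1/4}x)$ on the ball of radius $d^{1/4}$. Its values are approximated within $d^{-r/8}$ by $d^{4r+4}$ neurons, and its $r$th derivative is approximated within $d^{-r/8}$ by the zero network. By (3.9), for any single network with $M$ neurons the two errors add up to at least

$$c\,d^{r/8}\big(\log d\,\log(dM)\big)^{-r-1}-2d^{-r/8}.$$

This tends to infinity if $M\le\exp(d^{1/20})$.

(2) For $r=1$ the separation also holds for ReLU networks, which are covered by (3.9). The function $f_0$ is a sum of $d^C$ terms, each a $d^C$-Lipschitz function of at most five linear forms. ReLU networks with $n$ neurons approximate Lipschitz functions of five variables uniformly at the rate $n^{-1/5}$ [16, Corollary 2]. So Theorem 3.6(2) holds for them with $n=d^C$.

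(3) The uniform norm is essential. Let $r=1$, measure both errors in $L^2$ of the standard Gaussian measure, and suppose that the ridge terms of $N_0$ and $N_1$ are square integrable. The orthogonal projection $\Pi_\nu$ onto polynomials of degree at most $\nu$ preserves ridge functions. By the Hermite expansion, the ridge sum $N_1+\Pi_\nu(N_0-N_1)$ has squared errors at most $\epsilon_0^2+\epsilon_1^2/(\nu+1)$ for the function and $\nu\epsilon_0^2+\epsilon_1^2$ for the gradient. With $\nu=\lfloor\epsilon_1^2/\epsilon_0^2\rfloor$, both losses are at most $\sqrt2$ in every dimension.

(4) The power $d^{r/2}$ in Corollary 3.7 is sharp. We do not claim that the logarithmic factors or the exponent $1/(2r+2)$ are optimal.

## REFERENCES

1. R. Bi and W. Deng, *Fully Deterministic Shallow Neural Networks with Localized Activations: Construction and Optimal Sobolev Approximation*, arXiv:2610.09338 (2026).
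2. C. Bortolotto, F. Ganacim and R. I. Oliveira, *Depth Separation for Neural Networks under Gaussian Measure*, arXiv:2610.28800 (2026).
3. S. Bubeck and M. Sellke, *A Universal Law of Robustness via Isoperimetry*, Advances in Neural Information Processing Systems 34 (2021).
4. F. Dai and Y. Xu, *Approximation Theory and Harmonic Analysis on Spheres and Balls*, Springer (2013).
5. A. Daniely, *Depth Separation for Neural Networks*, Conference on Learning Theory (2017), arXiv:1702.08489.
6. R. A. DeVore and G. G. Lorentz, *Constructive Approximation*, Springer (1993).
7. R. Eldan and O. Shamir, *The Power of Depth for Feedforward Neural Networks*, Conference on Learning Theory (2016), 907-940.
8. T. Figiel, J. Lindenstrauss and V. D. Milman, *The Dimension of Almost Spherical Sections of Convex Bodies*, Acta Mathematica 139 (1977), 53-94.
9. N. Hahm and B. I. Hong, *A Study of Simultaneous Approximation by Neural Networks*, Journal of Applied Mathematics and Informatics 26 (2008).
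10. K. Hornik, M. Stinchcombe and H. White, *Universal Approximation of an Unknown Mapping and Its Derivatives Using Multilayer Feedforward Networks*, Neural Networks 3 (1990), 551-560.
11. W. B. Johnson and J. Lindenstrauss, *Extensions of Lipschitz Mappings into a Hilbert Space*, Contemporary Mathematics 26 (1984), 189-206.
12. N. J. Kalton, *Spaces of Lipschitz and Hölder Functions and Their Applications*, Collectanea Mathematica 55 (2004), 171-217.
13. M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, *Multilayer Feedforward Networks with a Nonpolynomial Activation Function Can Approximate Any Function*, Neural Networks 6 (1993), 861-867.
14. B. Li, J. Jin, H. Zhong, J. E. Hopcroft and L. Wang, *Why Robust Generalization in Deep Learning is Difficult: Perspective of Expressive Power*, Advances in Neural Information Processing Systems 35 (2022), arXiv:2205.13863.
15. X. Li, *Simultaneous Approximations of Multivariate Functions and Their Derivatives by Neural Networks with One Hidden Layer*, Neurocomputing 12 (1996), 327-343.
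16. T. Mao, J. W. Siegel and J. Xu, *Approximation Rates for Shallow ReLU$^k$ Neural Networks on Sobolev Spaces via the Radon Transform*, arXiv:2408.10996 (2024).
17. H. N. Mhaskar, *Neural Networks for Optimal Approximation of Smooth and Analytic Functions*, Neural Computation 8 (1996), 164-177.
18. A. Pinkus, *Approximation Theory of the MLP Model in Neural Networks*, Acta Numerica 8 (1999), 143-195.
19. A. A. Razborov, *Quantum Communication Complexity of Symmetric Predicates*, Izvestiya: Mathematics 67 (2003), 145-159.
20. I. Safran, D. Reichman and P. Valiant, *Depth Separations in Neural Networks: Separating the Dimension from the Accuracy*, arXiv:2402.07248 (2024).
21. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
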